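\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tO}{\tilde{O}}
\allowdisplaybreaks

\title{A Horizon-Free Second-Order Method for Policy Optimization in Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of finding a stationary policy depends on the effective horizon $H=1/(1-\gamma)$. Existing bounds for general policy classes are polynomial in $H$, even for normalized returns. We show that the rank $k$ of the transition kernel can replace the horizon. For any smooth policy class with $d$ parameters, our algorithm finds an $\epsilon$-second-order stationary point from $\tO(dk^3\epsilon^{-3})$ trajectories. This bound has no dependence on $H$, not even a logarithmic one. The state and action spaces may be infinite, the features are unknown, and no mixing or realizability condition is imposed. A variant finds a first-order stationary point from $\tO(k^5\epsilon^{-5}\log H)$ trajectories in any dimension, and we prove that a factor of order $\min\{d,\log H\}$ is unavoidable. The results rest on a new inequality: in an MDP of rank $k$, the expected discounted sum of absolute advantages is $O(k)$ under every stationary policy. It becomes $O(k\log H)$ when the kernel is only within constant $L^1$ distance of rank $k$.
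\end{abstract}

\section{Introduction}
Policy optimization improves a parameterized policy by local steps computed from sampled trajectories. It applies to large state spaces without a model of the environment, and second-order variants also avoid strict saddle points. Its main weakness is the horizon. The usual estimators sum one score vector per time step, so their variance bounds grow with $H=1/(1-\gamma)$. The known smoothness bounds for general policy classes grow in the same way.

Sun, Zhang and Yang \cite{sun} address this weakness with a Hessian estimator whose norm does not depend on where trajectories are truncated. Their method, VR-CR-PN, reaches an $\epsilon$-second-order stationary point from $\tO(\epsilon^{-3})$ trajectories. The truncation length disappears from the bound, but the effective horizon remains. With returns normalized to $[-1,1]$, their parameters give a leading term $\tO(H^3\epsilon^{-3})$, and their curvature tolerance also grows with $H$.

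This leaves a basic question: can local policy optimization be made independent of the horizon itself, for general policies and large state spaces? We show that it cannot under the assumptions of \cite{sun} alone, and that it can once the transition kernel has low rank. The learner needs no information about the low-rank structure except a bound on the rank.

The reason is that few decisions in a long trajectory can matter much. The value of the current state evolves almost as a bounded martingale. Such a process can travel far only by taking small steps at many different levels, and these steps force the kernel to have large rank.

Our contributions are the following.
\begin{itemize}
\item \textbf{A rank bound on the advantage.} In an MDP of rank $k$, the expected discounted sum of absolute advantages is at most $32k$ (Theorem~\ref{thm:rank}). Hence the $j$-th derivative of the return is $O(k^j)$ for $j\le3$, uniformly in $\gamma$. The bound tolerates a \emph{constant} error in the low-rank model at the price of a factor $\log H$.
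\item \textbf{A horizon-free algorithm.} We construct gradient and Hessian--vector estimators whose size does not depend on $H$. They yield a second-order stationary point from $\tO(dk^3\epsilon^{-3})$ trajectories (Theorem~\ref{thm:main}). They also yield a first-order stationary point from $\tO(k^5\epsilon^{-5}\log H)$ trajectories, with no dependence on $d$ (Theorem~\ref{thm:sparse}).
\item \textbf{Lower bounds.} Finding a stationary point that is no worse than the initial policy takes $\Omega(\min\{d,\log H\}k^2\epsilon^{-2})$ trajectories for large $H$ (Theorem~\ref{thm:lower}). Moreover, every on-policy gradient estimator needs $\Omega(H)$ trajectories already at rank five (Theorem~\ref{thm:onpolicy}). No refinement of the estimators in \cite{sun} that uses only trajectories of the current policy can therefore be horizon-free.
\end{itemize}

\section{Related Work}
\paragraph{Variance Reduction and Second-Order Methods}
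The cubic-regularized method of \cite{maniyar} uses $\tO(\epsilon^{-7/2})$ trajectories. Hessian-aided variance reduction \cite{shen,arjevani} lowers this to $\tO(\epsilon^{-3})$ \cite{khorasani,sun}. The exponent $3$ is optimal in oracle models \cite{arjevani,paczolay}. All these upper bounds for policy optimization are polynomial in the horizon, and in average-reward problems a mixing time plays the same role \cite{baxter}. Our outer loop uses known ingredients: Hessian-aided corrections, a dyadic schedule as in \cite{arora}, and the noisy power method \cite{hardt}.

\paragraph{Horizon-Free Reinforcement Learning}
Jiang and Agarwal \cite{jiang} asked whether a long horizon increases the number of episodes needed when returns are normalized. For tabular MDPs the dependence was reduced to logarithmic \cite{wang} and then removed \cite{li,zhangjidu,zhou}. For linear MDPs with known features it is polylogarithmic \cite{zhanglinear}. These works find globally optimal policies, but they need a small state space or a known representation, and they do not optimize over a prescribed policy class. With unknown features and an arbitrary class, global optimization takes a number of samples exponential in the rank \cite{sekhari}. We show that local optimization is polynomial in the rank and free of the horizon.

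\paragraph{Perturbation Bounds and Estimators}
The closest precedents for Theorem~\ref{thm:rank} are entrywise perturbation bounds for finite chains and games \cite{ocinneide,solan}. Their constants are proportional to the number of states, so they say nothing about the rank or about infinite state spaces. The series in Lemma~\ref{lem:tilt} is a resolvent expansion. It is used in \cite{tang} with a radius of convergence of order $1/H$, whereas ours is of order $1/k$. Parameter-space search is compared with action-space search in \cite{vemula}, where smoothness of the return is an assumption. Our estimators borrow higher-order randomized differences from \cite{polyak}, and the Gaussian sign identity and projection step from one-bit estimation \cite{plan}.

\begin{table}[t]
\centering
\caption{Trajectory complexity for normalized returns and $G=O(1)$, up to logarithms in $k$, $1/\epsilon$ and, for second order, $d$. The last three rows concern MDPs of rank $k$.}
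\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Trajectories & Stationarity\\
\midrule
CR-PN \cite{maniyar} & $\mathrm{poly}(H)\,\epsilon^{-7/2}$ & second order\\
Khorasani et al.\ \cite{khorasani} & $\mathrm{poly}(H)\,\epsilon^{-3}$ & second order\\
VR-CR-PN \cite{sun} & $H^3\epsilon^{-3}$ & second order\\
\midrule
Theorem~\ref{thm:main} & $dk^3\epsilon^{-3}$ & second order\\
Theorem~\ref{thm:sparse} & $k^5\epsilon^{-5}\log H$ & first order\\
Lower bound & $\min\{d,\log H\}k^2\epsilon^{-2}$ & first order\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm. For a symmetric tensor $M$ it denotes $\sup_{\|u\|=1}|M[u,\dots,u]|$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. We set $y^+=\max\{y,0\}$. All spaces are standard Borel and all functions are measurable.

\section{Policy Gradient Framework}
Consider an MDP $(\sS,\sA,p,r,\gamma,\rho)$ with transition kernel $p$, cost $r$, discount factor $\gamma\in[0,1)$ and initial law $\rho$. We minimize the normalized return
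\[
J(\pi)=\EE\sum_{t\ge0}\gamma^t\,\bar r(s_t,a_t),\qquad \bar r=(1-\gamma)r,
\]
over a class $\{\pi_\theta:\theta\in\RR^d\}$ of stationary policies. We write $J(\theta)$ for $J(\pi_\theta)$.

One sample is one trajectory started from $\rho$. We stop it at an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Its expected length is $H$, and its last cost $Y=r(s_\tau,a_\tau)$ has mean $J(\pi)$.

Fix a stationary policy $\pi$ and a bounded function $f$ on $\sS\times\sA$. Let $(\pi f)(s)$ be the mean of $f(s,\cdot)$ under $\pi(\cdot|s)$. Treating $f$ as a cost, define
\begin{align*}
V_f(s)&=\EE\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\Bigm|s_0=s\Big],\\
Q_f(s,a)&=f(s,a)+\gamma\int V_f(s')\,p(ds'|s,a),
\end{align*}
and the advantage $A_f=Q_f-V_f$. We also set
\[
\|f\|_\pi=\sup_sV_{|f|}(s),\qquad \langle f\rangle=\int V_f\,d\rho .
\]
Thus $J(\pi)=\langle\bar r\rangle$ and $|\langle f\rangle|\le\|V_f\|_\infty\le\|f\|_\pi$.

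\begin{definition}[Rank]
The MDP has \emph{rank at most $k$} if there are finite signed measures $\mu_1,\dots,\mu_k$ on $\sS$ and bounded functions $\phi_1,\dots,\phi_k$ with $p(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_i$. It has \emph{approximate rank at most $k$} if instead
\[
\Big\|p(\cdot|s,a)-\sum_i\phi_i(s,a)\mu_i\Big\|_1\le\tfrac12\quad\text{for all }(s,a).
\]
\end{definition}

Rank at most $k$ covers MDPs with $k$ states and any action space, as well as linear and low-rank MDPs \cite{jin,flambe}. It also covers partially observed problems with $k$ hidden states and policies that act on the current observation. There the state is the pair of hidden state and observation, and our algorithm never needs the hidden part.

Approximate rank covers, for example, $s'=F(s,a)+N(0,\sigma^2I_q)$ with an arbitrary unknown $F$ satisfying $\|F\|\le R$. Rounding $F$ to a $\sigma/2$-net and applying Pinsker's inequality gives $k\le(1+4R/\sigma)^q$.

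\begin{assumption}\label{a1}
$|r(s,a)|\le1$ for all $(s,a)$. Hence $\|\bar r\|_\pi\le1$.
\end{assumption}
\begin{assumption}\label{a2}
The policies have positive densities that are $C^3$ in $\theta$, and $\|\nabla^j\log\pi_\theta(a|s)\|\le G^j$ for $j=1,2,3$.
\end{assumption}
\begin{assumption}\label{a3}
Either the MDP has rank at most $k$, and we set $\Lambda=32k$, or it has approximate rank at most $k$, and we set $\Lambda=80k\log(3H)$.
\end{assumption}
Assumptions~\ref{a1} and~\ref{a2} are the standard ones used in \cite{sun}. The learner knows the policy class, $\gamma$, $G$ and $\Lambda$.

\section{Formulation of Our Algorithm}
\subsection{A Rank Bound on the Advantage}
All our upper bounds follow from one inequality.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{a3}, every stationary policy $\pi$ and every bounded $f$ satisfy
\[
\|A_f\|_\pi\le\Lambda\,\|f\|_\pi .
\]
\end{theorem}
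\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

The same norm appears on both sides, so the inequality can be iterated. For a bounded function $b(s,a)$, define the operator
\[
T_bf=\pi(b\,A_f),
\]
which is linear in $b$ and in $f$. If $\|b\|_\infty\le1/2$, define the \emph{tilted policy} $\pi^b=(1+b-\pi b)\,\pi$. To sample from it, draw $a,a'$ independently from $\pi(\cdot|s)$. Play $a$ with probability $\frac12(1+b(s,a)-b(s,a'))$, and play $a'$ otherwise.

\begin{lemma}\label{lem:tilt}
Under Assumptions~\ref{a1} and~\ref{a3},
\begin{equation}\label{eq:product}
|\langle T_{b_1}\cdots T_{b_j}\bar r\rangle|\le\prod_{i\le j}\big(\Lambda\|b_i\|_\infty\big).
\end{equation}
If $\|b\|_\infty\le1/(2\Lambda)$, then $J(\pi^b)=\sum_{j\ge0}\langle T_b^j\bar r\rangle$.
\end{lemma}

Take $\pi=\pi_\theta$, and write $\psi=\nabla\log\pi_\theta$ and $\Psi=\nabla^2\log\pi_\theta+\psi\psi^\top$.

\begin{lemma}\label{lem:smooth}
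Under Assumptions~\ref{a1}--\ref{a3},
\begin{align}
u^\top\nabla J&=\langle T_{u^\top\psi}\,\bar r\rangle,\label{eq:grad}\\
u^\top\nabla^2J\,v&=\langle(T_{u^\top\Psi v}+T_{u^\top\psi}T_{v^\top\psi}+T_{v^\top\psi}T_{u^\top\psi})\bar r\rangle.\label{eq:hess}
\end{align}
Moreover, $\|\nabla^jJ(\theta)\|\le L^j$ for $j=1,2,3$, where $L:=2\Lambda G$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:est}.

To describe the algorithm we rescale the parameter by $L$. Then $L=1$, $\|\psi\|\le1/(2\Lambda)$ and $\|\Psi\|\le1/(2\Lambda^2)$. The target accuracy becomes $\eb$, the largest of $4^{-1},4^{-2},\dots$ that does not exceed the original ratio $\epsilon/L$.

\subsection{New Gradient and Hessian Estimators}
Instead of summing scores along a trajectory, we tilt the policy in one random direction for the whole trajectory and observe only $Y$.

Fix an integer $m\ge2$. Lemma~\ref{lem:riesz} gives an explicit random pair $(x,w)$ with $|x|\le1$ and $|w|=m$, such that $\EE[w\,q(x)]=q'(0)$ for all polynomials $q$ of degree at most $m$. Let $(x',w')$ be an independent copy, and let $\xi\sim N(0,I_d)$ be independent of both. Put
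\[
\chi(y)=\kappa\,\|y\|\,\sgn(\xi^\top y),\qquad \kappa=1/\EE|\xi_1|<1.26 .
\]
Rotation invariance gives $\EE[\xi\,\chi(y)]=y$.

Each estimator uses one trajectory of $\pi_\theta^b$. The gradient estimator is
\[
\sG(\theta)=2wY\xi,\qquad b=\tfrac x2\,\chi(\psi).
\]
For $h=\|h\|v$ with $\|v\|=1$, the Hessian--vector estimator is
\begin{gather*}
\sH(\theta,h)=16\|h\|\,ww'\,Y\xi,\\
b=\tfrac x4\,\chi(\psi)+\tfrac{x'}4\,v^\top\psi+\tfrac{xx'}{16}\,\chi(\Psi v).
\end{gather*}
In both cases $\|b\|_\infty\le1/(2\Lambda)$. The policy played is thus within a factor $1\pm1/\Lambda$ of $\pi_\theta$. No importance weights are used.

\begin{lemma}\label{lem:est}
Let $B=16m^2$ and $\beta=B2^{-m}$. Then
\[
\|\EE\sG(\theta)-\nabla J(\theta)\|\le\beta,\quad
\|\EE\sH(\theta,h)-\nabla^2J(\theta)h\|\le\beta\|h\|.
\]
For every $u$, we have $|u^\top\sG|\le B|u^\top\xi|$ and $|u^\top\sH|\le B\|h\||u^\top\xi|$.
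\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\subsection{Negative Curvature Search}\label{sec:nc}
The search at $\theta$ makes $6m$ attempts. Each attempt draws $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and runs $4m/\sqrt{\eb}$ rounds. A round computes the average $y$ of $\lceil n\eb\rceil$ copies of $\sH(\theta,v)$, where $n$ is a batch parameter. If $v^\top y\le-4\sqrt{\eb}$, the search returns $v$. Otherwise it replaces $v$ by $(v-y/2)/\|v-y/2\|$. If no round returns a vector, the search reports that none was found.

\subsection{Variance Reduction with Hessian Correction}\label{sec:vr}
Consecutive iterates will be at distance $\eta=\eb/2$, so $1/\eta$ is a power of two. We form a raw estimate $\hat g_t$ of $\nabla J(\theta_t)$ from fresh samples.
\begin{itemize}
\item If $1/\eta$ divides $t$, then $\hat g_t$ is the average of $n$ copies of $\sG(\theta_t)$.
\item Otherwise, let $2^i$ be the largest power of two dividing $t$. Put $t^-=t-2^i$ and $h=\theta_t-\theta_{t^-}$. Then $\hat g_t$ is $g_{t^-}$ plus the average of $\lceil n(2^i\eta)^2\rceil$ copies of $\sH(\theta_t-\alpha h,h)$, each with its own $\alpha\sim U[0,1]$.
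\end{itemize}
In the \emph{plain mode}, the final estimate is $g_t=\hat g_t$. In the \emph{projected mode}, we draw $n_0$ further trajectories of $\pi_{\theta_t}$ and let $g_t$ be the Euclidean projection of $\hat g_t$ onto
\[
\sK_t=\operatorname{conv}\{\pm2\Lambda\,\psi(s,a):(s,a)\text{ occurs in them}\}.
\]
Theorem~\ref{thm:rank} implies that the gradient is close to this polytope. The projection then removes the dependence on $d$.

\subsection{Algorithm}
Algorithm~\ref{alg}, variance-reduced tilted policy optimization (VR-TPO), combines these parts. It follows the gradient while the gradient is large, and otherwise looks for negative curvature.

\begin{algorithm}[t]
\caption{VR-TPO (in rescaled coordinates)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, $\eb$, $m$, $n$, the mode, and $n_0$ if projected.
\State Set $t=0$ and compute $g_0$ as in Section~\ref{sec:vr}.
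\Loop
\If{$\|g_t\|>3\eb/4$}
\State Set $v=-g_t/\|g_t\|$ and $q=1$.
\ElsIf{the mode is projected}
\State \Return $\theta_t$
\Else
\State Search for $v$ at $\theta_t$ as in Section~\ref{sec:nc}.
\State If none is found, \Return $\theta_t$. Else set $q=2/\sqrt{\eb}$.
\EndIf
\For{$q$ steps}
\State Set $\theta_{t+1}=\theta_t+\eta v$ and $t\gets t+1$. Compute $g_t$.
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence Results}
We state the results in the original coordinates. By Lemma~\ref{lem:smooth}, the third derivative of $J$ is bounded by $L^3$. This fixes the usual scale of the curvature tolerance.

\begin{definition}[Stationary Points]
A point $\theta$ is \emph{$\epsilon$-first-order stationary} if $\|\nabla J(\theta)\|\le\epsilon$. It is \emph{$\epsilon$-second-order stationary} if in addition $\lambda_{\min}(\nabla^2J(\theta))\ge-12\sqrt{L^3\epsilon}$.
\end{definition}

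In the next two theorems, Assumptions~\ref{a1}--\ref{a3} hold, $0<\epsilon\le L$, $P\in(0,1)$, and $C$ is a sufficiently large absolute constant. Both are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Run VR-TPO in the plain mode with
\[
m=\lceil C\log(d/(\eb P))\rceil,\qquad n=\lceil Cd\,m^7\eb^{-2}\rceil .
\]
With probability at least $1-P$, it stops after
\[
O\big(d\,(L/\epsilon)^3\,m^9\big)
\]
trajectories and returns an $\epsilon$-second-order stationary point $\theta$ with $J(\theta)\le J(\theta_0)$.
\end{theorem}

\begin{theorem}\label{thm:sparse}
Run VR-TPO in the projected mode with
\begin{gather*}
m=\lceil C\log(1/(\eb P))\rceil,\qquad n_0=\lceil Cm^3\eb^{-2}\rceil,\\
n=\lceil Cm^8(m+\log H)\eb^{-4}\rceil .
\end{gather*}
With probability at least $1-P$, it stops after
\[
O\big((L/\epsilon)^5\,m^8(m+\log H)\big)
\]
trajectories and returns an $\epsilon$-first-order stationary point $\theta$ with $J(\theta)\le J(\theta_0)$.
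\end{theorem}

\begin{corollary}[Total Sample Complexity]
In an MDP of rank at most $k$, we have $L=64kG$. Second-order stationarity therefore costs $\tO(dk^3G^3\epsilon^{-3})$ trajectories, and neither this bound nor the curvature tolerance depends on $\gamma$. First-order stationarity costs $\tO(k^5G^5\epsilon^{-5}\log(3H))$ trajectories, independently of $d$. For approximate rank, replace $k$ by $k\log(3H)$.
\end{corollary}

The next theorem allows the learner to choose actions by any history-dependent rule and to run each trajectory for as long as it likes.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,G_0>0$ with the following property. Let $k\ge5$, $0<\epsilon\le c_0/k$, and
\[
d_\star:=\min\{d,\lfloor\log_2(H/k^2)\rfloor\}\ge24 .
\]
There are finite spaces $\sS,\sA$ and a policy class with $G=G_0$ for which the following holds. Suppose an algorithm uses at most $n$ trajectories. Suppose that on every MDP of rank at most $k$ with $|r|\le1$, it returns with probability at least $3/4$ an $\epsilon$-first-order stationary point with $J(\theta)\le J(0)$. Then
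\[
n\ge c_0\,d_\star\,k^2\epsilon^{-2}.
\]
\end{theorem}

Fix $k$ and $\epsilon$ in this range. Theorems~\ref{thm:main}--\ref{thm:lower} show that the minimax cost of this task is of order $\min\{d,\log H\}$, up to powers of the logarithm of that minimum. One can remove either the dimension or the horizon, but not both. Taking $k$ of order $\sqrt H$ gives the bound $\Omega(H\epsilon^{-2})$, so some structural assumption is necessary. The proof also shows that the order $k$ in Theorem~\ref{thm:rank} is optimal.

Finally, a horizon-free estimator has to perturb the policy.

\begin{theorem}\label{thm:onpolicy}
For every $H\ge2$ there are a policy class with $d=1$ and $G=2$, and a family of finite MDPs of rank at most $5$ with $|r|\le1$, with the following property. Any procedure that estimates $J'(0)$ within $1/10$, with probability at least $3/4$ on each MDP, from trajectories of $\pi_0$ needs $\Omega(H)$ trajectories.
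\end{theorem}
Theorems~\ref{thm:lower} and~\ref{thm:onpolicy} are proved in Appendix~\ref{app:lower}. Table~\ref{tab} summarizes the rates.

\section{Conclusions}
The rank of the transition kernel bounds the total absolute advantage, and through it the smoothness of the return and the cost of local policy optimization. In low-rank MDPs a longer horizon makes each trajectory longer, but a fixed number of trajectories suffices for second-order stationarity at every discount factor.

Two questions remain open. Our bounds do not match in $k/\epsilon$: for long horizons, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by one power of it. In addition, the dimension-free guarantee of Theorem~\ref{thm:sparse} is only of first order.

\appendices
\section{Useful Lemmas}
\subsection{Randomized Differentiation}
\begin{lemma}\label{lem:riesz}
Let $\varphi_i=(2i-1)\arccos(0)/m$ for $1\le i\le2m$. Choose $i$ with probability $1/(4m^2\sin^2(\varphi_i/2))$, and set $x=\sin\varphi_i$ and $w=(-1)^{i+1}m$. Then $\EE[w\,q(x)]=q'(0)$ for every polynomial $q$ of degree at most $m$.
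\end{lemma}
\begin{proof}
M. Riesz's interpolation formula \cite{zygmund} states that every trigonometric polynomial $R$ of degree at most $m$ satisfies
\[
R'(0)=\frac1{4m}\sum_{i=1}^{2m}\frac{(-1)^{i+1}R(\varphi_i)}{\sin^2(\varphi_i/2)} .
\]
Taking $R(\varphi)=\sin m\varphi$ shows that the probabilities sum to one. Taking $R(\varphi)=q(\sin\varphi)$ gives the claim.
\end{proof}

\subsection{Concentration}
\begin{lemma}\label{lem:conc}
Suppose $|X|\le B|Z|$ with $Z\sim N(0,1)$. The average of $n$ independent copies of $X$ differs from $\EE X$ by more than $B\sqrt{8y/n}$ with probability at most $2e^{-y}$.
\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$. Jensen's inequality and convexity of $\cosh$ give
\[
\EE e^{\lambda(X-\EE X)}\le\EE\cosh(\lambda(X-X'))\le\EE\cosh(2\lambda X)\le e^{2\lambda^2B^2}.
\]
Now apply Chernoff's bound.
\end{proof}

\subsection{Piercing Intervals}
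\begin{lemma}[Gallai]\label{lem:gallai}
Suppose a family of nonempty closed subintervals of $[-1,1]$ has no $q+1$ pairwise disjoint members. Then some set of at most $q$ points of $[-1,1]$ meets every member.
\end{lemma}
\begin{proof}
For a finite family, select the smallest right endpoint, discard the intervals that contain it, and repeat. The intervals that supplied the points are disjoint. In general, the $q$-tuples meeting a given interval form a closed subset of $[-1,1]^q$, and compactness completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
By homogeneity, assume $\|f\|_\pi\le1$. Then $V=V_f$ takes values in $[-1,1]$. Let $\nu_s$ be the law of $V(s_1)$ given $s_0=s$. For a probability measure $\nu$ on $[-1,1]$, let $\bar\nu$ be its mean and put
\[
\dev(\nu)=\tfrac12\int|y-\bar\nu|\,d\nu(y).
\]
We have $V(s)=\pi f(s)+\gamma\bar\nu_s$. Jensen's inequality therefore gives $\pi|A_f|(s)\le2\pi|f|(s)+2\gamma\dev(\nu_s)$. Fix an initial state, and for $F\ge0$ write $\Sigma[F]=\EE\sum_t\gamma^{t+1}F(\nu_{s_t})$. Then
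\begin{equation}\label{eq:reduce}
V_{|A_f|}(s_0)\le2+2\,\Sigma[\dev].
\end{equation}

\subsection{A Budget for Each Level}
For convex $\Phi$, define the Jensen gap $\Delta_\Phi(\nu)=\int\Phi\,d\nu-\Phi(\bar\nu)\ge0$. The next lemma is a discrete form of the classical bound on the local time of a bounded martingale.

\begin{lemma}\label{lem:budget}
If $\Phi$ is convex and $\lambda$-Lipschitz on $[-1,1]$, then $\Sigma[\Delta_\Phi]\le2\lambda$.
\end{lemma}
\begin{proof}
We may assume $\Phi(0)=0$. Then
\[
\Phi(V(s))\le\Phi(\gamma\bar\nu_s)+\lambda\pi|f|(s)\le\gamma\Phi(\bar\nu_s)+\lambda\pi|f|(s).
\]
Hence
\[
\gamma\Delta_\Phi(\nu_s)\le\gamma\int\Phi\,d\nu_s-\Phi(V(s))+\lambda\pi|f|(s).
\]
Set $s=s_t$, multiply by $\gamma^t$, take expectations and sum over $t$. The first two terms telescope to $-\Phi(V(s_0))\le\lambda$. The last term contributes at most $\lambda$.
\end{proof}

For a level $c$, put
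\[
u_\nu(c)=\int(y-c)^+d\nu,\qquad w_\nu(c)=\int(c-y)^+d\nu,
\]
and $\ell_c(\nu)=\min\{u_\nu(c),w_\nu(c)\}$. Since $u_\nu(c)-w_\nu(c)=\bar\nu-c$, the quantity $\ell_c$ is the Jensen gap of $\Phi(y)=|y-c|/2$. Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:level}
\Sigma[\ell_c]\le1\quad\text{for every }c .
\end{equation}
The function $c\mapsto\ell_c(\nu)$ is $1$-Lipschitz and vanishes outside $(-1,1)$. It equals the nondecreasing function $w_\nu$ for $c\le\bar\nu$ and the nonincreasing function $u_\nu$ for $c\ge\bar\nu$. Its maximum is $\dev(\nu)$, attained at $\bar\nu$.

\subsection{Exact Rank}
The key step is that $O(k)$ levels serve all states at once.

\begin{lemma}\label{lem:pierce}
Let $\mathcal N$ be a family of probability measures on $[-1,1]$ whose linear span has dimension at most $k$. There is a set $\mathcal C$ of at most $2k+1$ levels such that
\[
\dev(\nu)\le5\sum_{c\in\mathcal C}\ell_c(\nu)\quad\text{for all }\nu\in\mathcal N .
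\]
\end{lemma}
\begin{proof}
Discard the measures with $\dev(\nu)=0$. For the others, the set $I_\nu=\{c:\ell_c(\nu)\ge\dev(\nu)/5\}$ is an interval $[a_\nu,b_\nu]\subset[-1,1]$ containing $\bar\nu$. Its endpoints satisfy $w_\nu(a_\nu)=u_\nu(b_\nu)=\dev(\nu)/5$. Thus
\begin{equation}\label{eq:tail}
\int\dist(y,I_\nu)\,d\nu=\tfrac25\dev(\nu).
\end{equation}
By Lemma~\ref{lem:gallai}, it suffices to rule out $2k+2$ pairwise disjoint intervals $I_\nu$.

Suppose they exist. Order them from left to right and group them into $k+1$ consecutive pairs. The convex hulls $K_0,\dots,K_k$ of the pairs are disjoint. In pair $i$, let $\nu_i$ be a measure whose interval $I_i$ is no longer than its partner.

Suppose the partner lies to the right of $I_i$, and write $b=b_{\nu_i}$. Define the tent function
\[
\omega_i(y)=(y-\bar\nu_i)^+-2(y-b)^++(y-2b+\bar\nu_i)^+ .
\]
It is nonnegative, $1$-Lipschitz and supported on $[\bar\nu_i,2b-\bar\nu_i]$. This support lies in $K_i$, because $b-\bar\nu_i$ is at most the length of the partner. Moreover,
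\[
\int\omega_i\,d\nu_i\ge u_{\nu_i}(\bar\nu_i)-2u_{\nu_i}(b)=\tfrac35\dev(\nu_i).
\]
If the partner lies to the left, use the mirror image of this construction.

For $j\ne i$, the function $\omega_j$ vanishes on $I_i$ and is $1$-Lipschitz. The supports of the tents are disjoint, so $\sum_{j\ne i}\omega_j\le\dist(\cdot,I_i)$. By \eqref{eq:tail},
\[
\sum_{j\ne i}\int\omega_j\,d\nu_i\le\tfrac25\dev(\nu_i).
\]
The $(k+1)\times(k+1)$ matrix $(\int\omega_j\,d\nu_i)_{i,j}$ is therefore strictly diagonally dominant, and hence invertible. So $\nu_0,\dots,\nu_k$ are linearly independent, which is a contradiction.
\end{proof}

If the MDP has rank at most $k$, then $\nu_s$ is the image under $V$ of $\sum_i(\pi\phi_i)(s)\mu_i$. Thus Lemma~\ref{lem:pierce} applies to the family $\{\nu_s\}$. Together with \eqref{eq:level}, it gives $\Sigma[\dev]\le5(2k+1)$. By \eqref{eq:reduce}, $\|A_f\|_\pi\le20k+12\le32k$.

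\subsection{Approximate Rank}
Now each $\nu=\nu_s$ satisfies $\|\nu-\tilde\nu\|_1\le1/2$ for some $\tilde\nu$ in a fixed space of dimension at most $k$. Redefine
\[
I_\nu=\{c:\nu([-1,c])\ge\tfrac19,\ \nu([c,1])\ge\tfrac19\}.
\]
This is a nonempty closed interval with $\nu(I_\nu)\ge7/9$. If $k+1$ such intervals $I_0,\dots,I_k$ were disjoint, we would have
\[
\tilde\nu_i(I_i)-\sum_{j\ne i}|\tilde\nu_i(I_j)|\ge\tfrac79-\tfrac29-\tfrac12>0 .
\]
The $\tilde\nu_i$ would then be linearly independent. So by Lemma~\ref{lem:gallai}, a set $\mathcal C$ of at most $k$ levels meets every $I_\nu$.

For $c\in\mathcal C$, define $\Phi_c$ by $\Phi_c(c)=\Phi_c'(c)=0$ and $\Phi_c''(y)=1/(|y-c|+1/H)$. It is $\log(3H)$-Lipschitz on $[-1,1]$. The gap $\Delta_{\Phi_c}(\nu)$ is the integral of
\[
\Phi_c(y)-\Phi_c(\bar\nu)-\Phi_c'(\bar\nu)(y-\bar\nu).
\]
This function is nonnegative and grows as $y$ moves away from $\bar\nu$. At $y=c$ it equals
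\[
\int_0^{|\bar\nu-c|}\frac{z\,dz}{z+1/H}\ge\frac{|\bar\nu-c|-1/H}2 .
\]
If $c\in I_\nu$, then $\nu$ puts mass at least $1/9$ at or beyond $c$, as seen from $\bar\nu$. Hence $|\bar\nu-c|\le1/H+18\Delta_{\Phi_c}(\nu)$. Since $\dev(\nu)\le\ell_c(\nu)+|\bar\nu-c|$, we obtain
\[
\dev(\nu)\le\frac1H+\sum_{c\in\mathcal C}\big(\ell_c(\nu)+18\Delta_{\Phi_c}(\nu)\big).
\]
Lemma~\ref{lem:budget} and \eqref{eq:level} give $\Sigma[\dev]\le1+k+36k\log(3H)$. By \eqref{eq:reduce}, $\|A_f\|_\pi\le80k\log(3H)$.\qed

\section{Proofs of Lemmas~\ref{lem:tilt}--\ref{lem:est}}\label{app:est}
\subsection{Proof of Lemma~\ref{lem:tilt}}
Theorem~\ref{thm:rank} gives $\|T_bf\|_\pi\le\Lambda\|b\|_\infty\|f\|_\pi$, and \eqref{eq:product} follows.

Let $f_j=T_b^j\bar r$, so that $\|f_j\|_\pi\le2^{-j}$. For $j\ge1$, the function $f_j$ depends only on the state, so $\|f_j\|_\infty\le\|f_j\|_\pi$. Hence $U=\sum_{j\ge0}V_{f_j}$ and $\sum_{j\ge1}f_j$ converge uniformly. Since $\pi A_{f_j}=0$, we have
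\[
\pi^bQ_{f_j}=V_{f_j}+f_{j+1}.
\]
Sum over $j\ge0$ and cancel $\sum_{j\ge1}f_j$ from both sides. This gives $U=\pi^b(\bar r+\gamma\int U\,dp)$, which is the Bellman equation of $\pi^b$. Its bounded solution is unique, so $J(\pi^b)=\int U\,d\rho$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
The function $J$ is $C^3$, because the first three derivatives of $\EE\,r(s_t,a_t)$ are continuous and bounded by a polynomial in $t$. Fix a unit vector $u$. Then $\pi_{\theta+zu}=\pi_\theta^b$ for $b=\pi_{\theta+zu}/\pi_\theta-1$. Taylor's theorem gives
\[
b=z\,u^\top\psi+\tfrac{z^2}2\,u^\top\Psi u+\tfrac{z^3}6\,b_z,
\]
where $|u^\top\psi|\le G$, $|u^\top\Psi u|\le2G^2$ and $|b_z|\le5G^3e^{G|z|}$.

For small $z$, insert this into the series of Lemma~\ref{lem:tilt}. The terms of order $z$ and $z^2$ give \eqref{eq:grad} and, after polarization, \eqref{eq:hess}. By \eqref{eq:product},
\[
\|\nabla J\|\le\Lambda G\le L,\qquad\|\nabla^2J\|\le(2\Lambda^2+2\Lambda)G^2\le L^2 .
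\]
Again by \eqref{eq:product}, the remaining terms are at most
\[
\tfrac{|z|^3}6\big(6\Lambda^3+12\Lambda^2+5\Lambda\big)G^3+O(z^4)
\]
in absolute value. Since $\Lambda\ge32$, it follows that $\|\nabla^3J\|\le8\Lambda^3G^3=L^3$.\qed

\subsection{Proof of Lemma~\ref{lem:est}}
The almost sure bounds follow from $|Y|\le1$ and $|w|=|w'|=m$.

Consider $\sH(\theta,v)$ with $\|v\|=1$. Given $\xi,x,w,x',w'$, the mean of $Y$ is $\sum_j\langle T_b^j\bar r\rangle$. The $j$-th term has absolute value at most $2^{-j}$, and it is a polynomial of degree at most $j$ in each of $x$ and $x'$. For $j\le m$, multiplying by $ww'$ and averaging extracts the coefficient of $xx'$. Only $j=1,2$ contribute to this coefficient. Therefore $\EE[16ww'Y\mid\xi]$ is within $16m^22^{-m}=\beta$ of
\[
\langle(T_{\chi(\Psi v)}+T_{\chi(\psi)}T_{v^\top\psi}+T_{v^\top\psi}T_{\chi(\psi)})\bar r\rangle .
\]
Each summand is linear in $\chi$. Multiply by $u^\top\xi$ for a unit vector $u$ and average over $\xi$. By Fubini's theorem this replaces $\chi(y)$ with $u^\top y$, which gives \eqref{eq:hess}. The error is at most $\beta\,\EE|u^\top\xi|\le\beta$.

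In the same way, $\EE[2wY\mid\xi]$ is within $\beta$ of $\langle T_{\chi(\psi)}\bar r\rangle$, and \eqref{eq:grad} gives the claim for $\sG$.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}}\label{app:main}
We work in rescaled coordinates and put $\delta=\sqrt{\eb}$. We consider only indices $t\le16/\eb^2$, and show below that no larger index is reached.

Each random event used below fails with conditional probability $O(e^{-m})$ given the past. The number of events is polynomial in $m$ and $1/\eb$, and in the plain mode also in $d$. For large $C$, all of them hold with probability at least $1-P$, and we assume that they do. For large $C$ we also have $\beta\le\eb/(16m)$, and in the plain mode $\beta\le\eb/(16m\sqrt d)$.

\subsection{Variance Reduction Analysis}
We claim that $e_t=g_t-\nabla J(\theta_t)$ satisfies
\begin{equation}\label{eq:track}
\|e_t\|\le\eb/4 .
\end{equation}
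Interpret $e_{t^-}$ as $0$ when $1/\eta$ divides $t$. In the other case, $\|h\|\le2^i\eta\le1$ and
\[
\nabla J(\theta_t)-\nabla J(\theta_{t^-})=\int_0^1\nabla^2J(\theta_t-\alpha h)h\,d\alpha .
\]
In both cases, Lemmas~\ref{lem:est} and~\ref{lem:conc} give
\begin{equation}\label{eq:decomp}
\hat g_t-\nabla J(\theta_t)=e_{t^-}+\beta_t+\zeta_t,\qquad\|\beta_t\|\le\beta .
\end{equation}
Here, for any $u$ with $\|u\|\le1$ chosen independently of the fresh samples,
\begin{equation}\label{eq:noise}
\Pr\big(|u^\top\zeta_t|>B\sqrt{8y/n}\big)\le2e^{-y}.
\end{equation}
The map $t\mapsto t^-$ clears one binary digit, so the recursion has depth at most $1+\log_2(1/\eta)\le m$. It therefore suffices to prove
\begin{equation}\label{eq:link}
\|e_t\|\le\|e_{t^-}\|+\eb/(4m).
\end{equation}

\paragraph{Plain mode}
Apply \eqref{eq:noise} to each coordinate with $y=m$. This gives $\|\zeta_t\|\le B\sqrt{8dm/n}\le\eb/(8m)$, and \eqref{eq:link} follows.

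\paragraph{Projected mode}
We first find a point of $\sK_t$ near the gradient. For one trajectory of $\pi_{\theta_t}$, put
\[
X=\sum_{i\le\tau}A_{\bar r}(s_i,a_i)\psi(s_i,a_i),\qquad Z=\sum_{i\le\tau}|A_{\bar r}(s_i,a_i)| .
\]
By \eqref{eq:grad}, $\EE X=\nabla J(\theta_t)$. By Theorem~\ref{thm:rank}, $\EE Z\le\Lambda$ from every initial state. Expand $Z^2$, use $|A_{\bar r}|\le2$ on the diagonal, and apply the Markov property to the cross terms. This gives $\EE Z^2\le2\Lambda+2\Lambda^2\le4\Lambda^2$, and hence $\EE\|X\|^2\le1$.

From the $n_0$ trajectories form $2m$ disjoint groups of size $4096m^2/\eb^2$. By Chebyshev's inequality, the averages in each group satisfy
\[
\bar Z\le2\Lambda,\qquad\|\bar X-\nabla J(\theta_t)\|\le\eb/(32m)
\]
with probability at least $1/2$. So some group satisfies both, except with probability $4^{-m}$. The first inequality places its average $g^\circ=\bar X$ in $\sK_t$.

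The set $\sK_t$ is symmetric and lies in the unit ball. By Markov's inequality, it has at most $M=2n_0He^m$ vertices, except with probability $e^{-m}$. Given the past, it is independent of $\zeta_t$. Apply \eqref{eq:noise} to each vertex with $y=m+\log M=O(m+\log H)$. The choice of $n$ gives
\[
\omega:=\max_{u\in\sK_t}u^\top\zeta_t\le\eb^2/(128m^2).
\]
Let $a=\|e_{t^-}\|+\beta+\eb/(32m)$. The optimality condition for the projection and \eqref{eq:decomp} give
\[
\|g_t-g^\circ\|^2\le(\hat g_t-g^\circ)^\top(g_t-g^\circ)\le a\|g_t-g^\circ\|+2\omega .
\]
Thus $\|g_t-g^\circ\|\le a+\sqrt{2\omega}$. Adding $\|g^\circ-\nabla J(\theta_t)\|$ yields \eqref{eq:link}.

\subsection{Negative Curvature Analysis}
Let $M=\nabla^2J(\theta_t)$, and let $u$ be a unit eigenvector for its smallest eigenvalue $-\lambda$. In each round, apply Lemmas~\ref{lem:est} and~\ref{lem:conc} to $u$ and to the coordinate directions. The error $z=y-Mv$ then satisfies
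\[
\|z\|\le\delta,\qquad|u^\top z|\le\delta/(2\sqrt d).
\]
So any returned vector satisfies $v^\top Mv\le-3\delta$. We show that a vector is returned whenever $\lambda\ge12\delta$.

In a round that does not return, $v^\top Mv\ge-5\delta$. The spectrum of $M$ lies in $[-\lambda,1]$ with $\lambda\le1$, so $M^2\preceq(1-\lambda)M+\lambda I$. Hence
\[
\|v-Mv/2\|^2\le1-\tfrac{3+\lambda}4\,v^\top Mv+\tfrac\lambda4\le1+5\delta+\tfrac\lambda4,
\]
and $\|v-y/2\|\le1+3\delta+\lambda/8<2$. If $|u^\top v|\ge1/(2\sqrt d)$, then also
\[
|u^\top(v-y/2)|\ge(1+\lambda/2-\delta/2)\,|u^\top v| .
\]
The factor $1+\lambda/2-\delta/2$ exceeds $1+3\delta+\lambda/8$ by at least $\delta$. So the round multiplies $|u^\top v|$ by at least $1+\delta/2\ge e^{\delta/4}$. After $4m/\delta$ such rounds we would have $|u^\top v|\ge e^m/(2\sqrt d)>1$, which is impossible.

It remains to find a good starting vector. At the start of an attempt, $\EE(u^\top v)^2=1/d$ and $\EE(u^\top v)^4\le3/d^2$. By the Paley--Zygmund inequality, $|u^\top v|\ge1/(2\sqrt d)$ with probability at least $3/16$. All $6m$ starting vectors miss this event with probability at most $e^{-m}$.

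\subsection{Function Decrease}
A gradient move has length $\eta=\eb/2$. By \eqref{eq:track} and $\|\nabla^2J\|\le1$, it changes $J$ by at most
\[
-\eta\eb/2+\eta^2/2=-\eta\eb/4 .
\]
When $\|g_t\|\le3\eb/4$, we have $\|\nabla J(\theta_t)\|\le\eb$. A curvature move has total length $\delta$. Since $\|\nabla^3J\|\le1$, it changes $J$ by at most
\[
\eb\delta-\tfrac32\delta^3+\tfrac16\delta^3=-\delta\eb/3 .
\]
Every move thus decreases $J$ by at least $\eb/4$ times its length. Since $|J|\le1$, the path has length at most $8/\eb$. By induction over the moves, no index beyond $16/\eb^2$ is reached, and the algorithm stops.

Its output satisfies $J(\theta)\le J(\theta_0)$ and $\|\nabla J(\theta)\|\le\eb$. In the plain mode it also satisfies $\lambda_{\min}(\nabla^2J(\theta))\ge-12\delta$. Undoing the rescaling multiplies the gradient by $L$ and the Hessian by $L^2$, which gives the stated guarantees.

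\subsection{Sample Complexity}
Let $t_{\max}=16/\eb^2$. The indices divisible by $1/\eta$ use $O(n/\eb)$ trajectories. The corrections use at most
\[
t_{\max}+\sum_{2^i<1/\eta}\frac{t_{\max}}{2^i}\,n(2^i\eta)^2=O(n/\eb).
\]
The plain mode performs $O(\eb^{-3/2})$ curvature searches, each using $O(m^2n\sqrt{\eb})$ trajectories. Its total is $O(m^2n/\eb)=O(d\,m^9\eb^{-3})$.

The projected mode instead draws $O(n_0/\eb^2)$ trajectories for the sets $\sK_t$. Its total is $O(m^8(m+\log H)\eb^{-5})$. Finally, $\eb\ge\epsilon/(4L)$.\qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:onpolicy}}\label{app:lower}
\subsection{Hidden Classes}
Both constructions have two absorbing states $e_+$ and $e_-$, with costs $1$ and $-1$. All other costs are zero.

They also have several \emph{hidden classes}, each consisting of $N$ states. Whenever the process enters a class or stays in it, the state is drawn afresh and uniformly from that class. The policy is the same in all hidden states. The rank is at most the number of classes plus two.

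Label all hidden states by a uniformly random permutation that is unknown to the learner. Until some state is drawn twice, the observed labels form a uniform sequence of distinct labels, independent of the classes visited. The learner could generate such a sequence itself.

Let $D$ be the number of hidden steps in $n$ complete trajectories. In both constructions, $D$ is bounded by a sum of geometric variables whose law does not depend on the actions. A repeat has probability at most $\EE D^2/N$. We may assume that $n$ is below the claimed bound, and choose $N$ so that this probability is at most $1/20$. It then suffices to consider learners that succeed with probability at least $7/10$ and see nothing about a hidden state except that it is hidden.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Construction}
Let $\sA=\{\pm d_\star^{-1/2}\}^{d_\star}$, embedded in $\RR^d$. By the Varshamov--Gilbert bound \cite{massart}, $\sA$ contains a set $\mathcal U$ of at least $e^{d_\star/8}$ points with pairwise distances at least $1$. The unknown parameter is $a^*\in\mathcal U$.

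Let $K=\lfloor(k-3)/2\rfloor\ge k/6$. The hidden classes are $j=-K,\dots,K$. From class $j$, with probability $1/H$ the process moves to $e_+$ or $e_-$, and the sign has mean $\varrho j/K$. The number $\varrho\in(0,1]$ is chosen below. Otherwise it moves to class $j+1$ if $|j|<K$ and $a=a^*$, moves to class $j-1$ if $|j|<K$ and $a=-a^*$, and stays in class $j$ in all other cases. In hidden states, $\pi_\theta(a)\propto e^{a^\top\theta}$.

With probability $1/2$ a trajectory starts in class $0$. Otherwise it starts in a visible state $s_\circ$, from which action $a$ leads to $e_{\sgn a_1}$. There the policy is
\begin{gather*}
\pi_\theta(a|s_\circ)=2^{-d_\star}\big(1+F(\theta)\sgn a_1\big),\\
F(\theta)=\tfrac12\big(1-e^{-\|\theta\|^2}\big).
\end{gather*}
The rank is at most $2K+3\le k$, and Assumption~\ref{a2} holds with an absolute constant $G_0$. The return is
\[
J=\tfrac\gamma2F+\tfrac\varrho2U,\qquad U(\theta)=\frac\gamma{HK}\sum_{t\ge0}\gamma^{2t}\,\EE_\theta j_t,
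\]
where $j_t$ is the walk on the classes with the exits to $e_\pm$ removed.

The function $U$ is itself the normalized return of an MDP of rank at most $k$. So $|U|\le1$, and Lemma~\ref{lem:smooth} gives $\|\nabla U\|=O(k)$ and $\|\nabla^2U\|=O(k^2)$. By symmetry, $U(0)=0$.

\paragraph{The gradient at zero}
Summing the increments of the walk gives
\begin{align*}
\EE_\theta j_t&=\big(\pi_\theta(a^*)-\pi_\theta(-a^*)\big)\sum_{i<t}\Pr\nolimits_\theta(|j_i|<K),\\
\EE_0j_t^2&=2^{1-d_\star}\sum_{i<t}\Pr\nolimits_0(|j_i|<K).
\end{align*}
At $\theta=0$, the difference $\pi_\theta(a^*)-\pi_\theta(-a^*)$ vanishes and has gradient $2^{1-d_\star}a^*$. Hence the gradient of $\EE_\theta j_t$ at zero is $(\EE_0j_t^2)\,a^*$.

Since $j_t^2\le K^2$, the second identity gives $\Pr_0(|j_t|<K)\le K^22^{d_\star-1}/t$. This is at most $1/2$ for $t\ge H$, and then $\EE_0j_t^2\ge K^2/2$. Therefore $\nabla U(0)=\lambda a^*$, where $\lambda$ does not depend on $a^*$ and
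\[
\lambda\ge\frac{\gamma K}{2H}\sum_{t\ge H}\gamma^{2t}=\Omega(k).
\]
With \eqref{eq:grad}, this shows that the constant in Theorem~\ref{thm:rank} must be $\Omega(k)$. We set $\varrho=8\epsilon/\lambda=O(\epsilon/k)$, which is below $1/8$ when $c_0$ is small.

\paragraph{A solution identifies $a^*$}
Suppose $J(\theta)\le J(0)=0$. Since $\gamma\ge1/2$,
\[
\tfrac14\min\{1,\|\theta\|^2\}\le F(\theta)\le2\varrho|U(\theta)| .
\]
The bound $|U|\le1$ gives $\|\theta\|<1$. The bound $|U(\theta)|=O(k\|\theta\|)$ then gives $\|\theta\|=O(\epsilon)$. Hence, for small $c_0$,
\[
\varrho\|\nabla U(\theta)-\nabla U(0)\|=O(k\epsilon^2)\le\epsilon .
\]
If also $\|\nabla J(\theta)\|\le\epsilon$, then $\|\gamma\nabla F(\theta)+8\epsilon a^*\|\le3\epsilon$. The known vector $-\gamma\nabla F(\theta)/(8\epsilon)$ is thus within $3/8$ of $a^*$, and it identifies $a^*$ in $\mathcal U$.

\paragraph{Information}
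Let $a^*$ be uniform on $\mathcal U$. Compare the observations with those obtained when $\varrho=0$, whose law does not depend on $a^*$. The only difference is the sign at each exit from the hidden classes. Given the observed past, this sign has mean in $[-\varrho,\varrho]$, so it contributes at most $\varrho^2$ to the relative entropy. There is at most one exit per trajectory. The mutual information between $a^*$ and the observations is therefore at most $n\varrho^2$. Fano's inequality gives
\[
n\varrho^2\ge d_\star/16-\log2\ge d_\star/32,
\]
and so $n=\Omega(d_\star k^2\epsilon^{-2})$.\qed

\subsection{Proof of Theorem~\ref{thm:onpolicy}}
Let $\sA=\{\pm1\}$ and $\pi_\theta(a)\propto e^{a\theta}$. The hidden classes are $0$, $+1$ and $-1$, and trajectories start in class $0$. The unknown parameter is a sign $\sigma$.

From class $0$, action $a$ leads to class $\sigma a$ with probability $1/H$. From class $\pm1$, the process moves to $e_\pm$ with probability $1/H$. Otherwise the class is unchanged. The two holding times $\tau_1$ and $\tau_2$ are independent geometric variables with $\EE\gamma^{\tau_i}=\gamma/(1+\gamma)$. Hence
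\[
J(\theta)=\sigma\Big(\frac\gamma{1+\gamma}\Big)^2\tanh\theta,\qquad\sigma J'(0)\ge\tfrac19 .
\]
An estimate within $1/10$ therefore determines $\sigma$.

A complete trajectory of $\pi_0$ reveals the actions, the number $W=\tau_1+\tau_2-1$, and the final sign. Given $W$, the time $\tau_1$ is uniform on $\{1,\dots,W\}$. Given $W$ and the actions, the final sign thus has mean $\sigma\bar a$, where $\bar a$ is the average of the first $W$ actions.

Since $\Pr(W=i)=iH^{-2}\gamma^{i-1}$, we have $\EE\bar a^2=\EE[1/W]=1/H$. The Hellinger affinity between the laws of one trajectory under $\sigma=1$ and $\sigma=-1$ is therefore
\[
\EE\sqrt{1-\bar a^2}\ge1-1/H .
\]
For $n$ trajectories, the total variation distance is at most $\sqrt{2n/H}$. Success with probability $7/10$ requires this distance to be at least $2/5$, so $n\ge2H/25$.\qed

\end{document}
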